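# Node-Variant Graph Filters Can Replace All but a Bounded Number of Activation Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The activation functions of a graph convolutional neural network (GCNN) make it nonlinear, and they also create frequencies. Node-variant graph filters (NVGFs) create frequencies while remaining linear. We determine how many nonlinear layers are still needed once NVGFs are available. Take a ReLU GCNN with $L$ layers and nonexpansive filters. The task is to reproduce it on white Gaussian inputs, up to a fixed fraction $\varepsilon$ of the input energy, with width and gains that do not depend on the graph. In the worst case this takes exactly $L$ nonlinear layers with graph convolutions, and $\Theta(\sqrt L)$ if the biases may vary over the nodes. With NVGFs it takes fewer than $1/\varepsilon$, whatever the depth, and the order $1/\varepsilon$ is optimal. The replacement reuses the original filters, and its width is polynomial in $L$. For jointly Gaussian estimation problems, no nonlinear layer is needed.

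## 1 Introduction

A GCNN alternates graph convolutions with pointwise activation functions. A convolution can only rescale the frequencies present in its input, whereas an activation function moves energy between them. This transfer is central to the usual explanation of why deep convolutional architectures outperform linear filters [2, 3].

Gama, Anderson and Sojoudi [1] pointed out that NVGFs [4] perform such a transfer linearly. They substituted NVGFs for activation functions, and in their experiments the resulting linear architecture was competitive with a GCNN. They argued that frequency creation accounts for most of the benefit of activation functions, and asked what nonlinearity adds. Their theory concerns a single filter. It does not say whether the activations of a deep network can be replaced, how many must be kept, or whether frequency creation is what makes a replacement possible.

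This paper answers these three questions for networks with nonexpansive filters. The contributions are the following.

**(C1)** On Gaussian data, a network of any depth is approximated by NVGFs and $k$ nonlinear layers, with squared error arbitrarily close to at most $1/(k+2)$ of the input variance. The width is independent of the graph and polynomial in the depth. One more layer handles bounded independent inputs of any distribution.

**(C2)** For jointly Gaussian estimation problems, a fully linear NVGF architecture matches every such network.

**(C3)** For arbitrary data, we give a much narrower replacement whose filter taps have a closed form.

**(C4)** We prove matching lower bounds. The rate $1/k$ is optimal. Without frequency-creating filters, the number of nonlinear layers must grow as $L$, or as $\sqrt L$ if node-dependent biases are allowed.

Thus linear frequency creation can do the work of all but a bounded number of activation layers, and graph convolutions cannot. Proofs are given in the appendices.

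**Related work.** Removing hidden activations from graph networks was proposed in [5], and the resulting loss of expressive power was studied in [6]. For image classifiers, the authors of [7] found experimentally that partial linearization leaves an effective depth nearly independent of the original depth. The closest theoretical result we know is [8], which evaluates a nonlinear recursion by logarithmically many linear passes. It relies on contraction and on Lipschitz Jacobians, and its gains are recomputed for each input. Here the layers need be neither contractive nor smooth, and all taps are fixed in advance.

The upper bounds use Hermite expansions [9], Maurey's sampling argument [10], the Hoeffding decomposition [11] and color coding [12]. They also use Peaceman–Rachford splitting [13], which was applied to neural networks in [14, 15]. The lower bounds adapt the color refinement argument [16], the Creutz ladder [17], the Zeno interferometer [18] and the Forrelation polynomial [19]. One of them invokes the universality theorem of [20, 21].

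## 2 Graph Neural Networks and Their Surrogates

Let $S\in\mathbb R^{N\times N}$ be a symmetric matrix describing an undirected graph with real edge weights. A signal with $F$ features is a vector in $\mathbb R^{NF}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\circ$ for the entrywise product. For a random vector $f$, let $\|f\|_{L^p}=(\mathbb E\|f\|^p)^{1/p}$.

A bank of linear shift-invariant graph filters (LSIGFs) is a matrix $\sum_q H_q\otimes S^q$, of any order. In a bank of NVGFs, each node uses its own tap matrices $H_q$. The simplest NVGF has order zero and one feature, and equals $\operatorname{diag}(h)$. In an eigenbasis $V$ of $S$ it acts as $V^{\mathsf T}\operatorname{diag}(h)V$. The off-diagonal entries of this matrix are the frequency creation studied in [1].

A network with $L$ nonlinear layers is a map

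$$z_0=x,\qquad u_\ell=A_\ell z_{\ell-1}+b_\ell,\qquad z_\ell=\rho_\ell(u_\ell),\qquad \Phi(x)=u_{L+1}.\tag{1}$$

It is *nonexpansive* if $\|A_\ell\|\le1$ for all $\ell$. It is a *GCNN* if every $A_\ell$ is an LSIGF bank, every bias is the same at all nodes, and every $\rho_\ell$ is the ReLU.

We approximate $\Phi$ by a *surrogate* $\Psi$, a network of the form (1) with $k$ ReLU layers. There are three kinds.

- A *convolutional* surrogate is a GCNN.
- A *node-biased* surrogate has LSIGF banks and arbitrary biases.
- A *node-variant* surrogate has arbitrary biases, and each of its linear maps is a cascade of NVGF banks.

Only in the third kind can the linear maps create frequencies. A surrogate has *size* at most $W$ if it never uses more than $W$ features, including inside a cascade, and each of its $k+1$ linear maps has norm at most $W$.

**Problem statement.** Let $x$ be standard Gaussian. For each kind of surrogate, we seek the least $k$ with the following property. For every $F$ there is a $W$ such that, on every graph, every nonexpansive GCNN with $L$ layers and at most $F$ features has a surrogate with $k$ layers and size at most $W$ satisfying

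$$\mathbb E\|\Psi(x)-\Phi(x)\|^2\le\varepsilon\,\mathbb E\|x\|^2 .$$

Denote these numbers by $k_{\mathrm c}(L,\varepsilon)$, $k_{\mathrm b}(L,\varepsilon)$ and $k_{\mathrm{nv}}(L,\varepsilon)$. It is essential that $W$ not depend on the graph. Otherwise each node could collect the whole input and apply a shallow universal approximator.

**Theorem 1 (Number of nonlinear layers).** *Let $L\ge1$ and $0<\varepsilon\le1/2$. Then*

$$k_{\mathrm c}(L,\varepsilon)=L,\qquad \sqrt{L/20}-3\le k_{\mathrm b}(L,\varepsilon)\le\frac{\sqrt L}{\varepsilon},\qquad k_{\mathrm{nv}}(L,\varepsilon)\le\frac1\varepsilon-1 .$$

*Moreover, $k_{\mathrm{nv}}(L,\varepsilon)>\frac1{400\varepsilon}-2$ for all $L\ge L_0(\varepsilon)$.*

A node-biased surrogate can already tell the nodes apart. The drop from $\sqrt L$ to a constant is therefore due to the frequency-creating filters. Sections 3 and 4 give the upper bounds, and Section 5 gives the lower bounds.

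## 3 Replacing Activation Functions

In this section, $\Phi$ is a nonexpansive network (1) with at most $F$ features, whose linear maps are graph filter banks. Each $\rho_\ell$ may be any 1-Lipschitz map that acts separately on the feature vector of each node. This includes the ReLU, tanh, the modulus and sorting.

For Gaussian $x$, let $\Phi_{\le j}$ be the $L^2$ projection of $\Phi$ onto polynomials of degree at most $j$. Throughout, $c_k$ denotes a constant depending only on $k$.

**Theorem 2 (Replacement at any depth).** *Let $x\sim\mathcal N(\mu,\Sigma)$ with $\Sigma\preceq I$, let $k\ge0$, and let $0<\delta<1$. There is a node-variant surrogate $\Psi$ with $k$ ReLU layers and size at most $(2LF/\delta)^{c_k}$ such that $\|\Psi-\Phi_{\le k+1}\|_{L^2}\le\delta\sqrt N$. Consequently,*

$$\|\Psi-\Phi\|_{L^2}\le\sqrt{\frac{\operatorname{tr}\Sigma}{k+2}}+\delta\sqrt N .\tag{2}$$

*Each linear map of $\Psi$ consists of parallel copies of $A_1,\dots,A_{L+1}$, applied in that order and interleaved with NVGFs of order zero.*

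Taking $k=\lfloor1/\varepsilon\rfloor-1$ and $\delta$ small gives the upper bound on $k_{\mathrm{nv}}$ in Theorem 1.

It is classical that a Lipschitz map is close in $L^2$ to a polynomial of low degree. That polynomial, however, may have on the order of $N^{k+1}$ coefficients per node. Theorem 2 evaluates it with a number of features independent of $N$, in $k+1$ sweeps through the original filters.

The construction starts by smoothing each activation to $\tilde\rho_\ell(u)=\mathbb E\rho_\ell(u+\tau g)$, where $g$ is standard Gaussian. Call the resulting network $\tilde\Phi$. Run it on a fixed sample $y$, and record its pre-activations $\tilde u_\ell$ and its slopes $G_\ell=\nabla\tilde\rho_\ell(\tilde u_\ell)$. Each $G_\ell$ is an NVGF of order zero.

Given directions $\xi_1,\dots,\xi_j$ and a nonempty set $I\subseteq[j]=\{1,\dots,j\}$, let $u^I_\ell$ and $z^I_\ell$ be the mixed derivatives of the layers of $\tilde\Phi$ at $y$ along $(\xi_i)_{i\in I}$. The chain rule gives

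$$u^I_\ell=A_\ell z^I_{\ell-1},\qquad z^I_\ell=G_\ell u^I_\ell+\sum_{\pi}\nabla^{|\pi|}\tilde\rho_\ell(\tilde u_\ell)\big[u^J_\ell:J\in\pi\big],\tag{3}$$

where $\pi$ runs over the partitions of $I$ into at least two blocks. Here $z_0^{\{i\}}=\xi_i$, and $z_0^I=0$ if $|I|\ge2$.

Recursion (3) is the original network with every activation replaced by an NVGF. Its source terms involve only smaller sets $J$. The products needed at all $L$ layers can therefore be formed at once, in a single nonlinear layer.

To choose the directions, let $y,x'_1,\dots,x'_j$ be independent copies of $x$, and set

$$\xi_i=\frac{x-\mu}{\sqrt j}+x'_i-\frac1j\sum_{a=1}^jx'_a,\qquad Y=\mathbb E\tilde\Phi+\sum_{j=1}^{k+1}\frac{j^{j/2}}{j!}\,u^{[j]}_{L+1},\tag{4}$$

with a separate set of directions for each $j$. The surrogate implements an average of copies of $Y$, with the samples frozen.

**Corollary 3 (Estimation problems).** *Let $y^\star$ be a square-integrable target such that $\mathbb E[y^\star\mid x]$ is a polynomial of degree at most $k+1$. Then the surrogate of Theorem 2 satisfies*

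$$\|\Psi-y^\star\|_{L^2}\le\|\Phi-y^\star\|_{L^2}+\delta\sqrt N .$$

*If $(x,y^\star)$ is jointly Gaussian, this holds with no nonlinear layer. In that case $\Psi$ can be taken to be a bias plus the average of $\lfloor F/\delta^2\rfloor+1$ linear networks $A_{L+1}G_LA_L\cdots G_1A_1$.*

This is a precise form of the thesis of [1]. It applies, for example, to denoising, interpolating and forecasting Gaussian graph processes.

A bounded number of layers also suffices for some non-Gaussian inputs, including discrete ones.

**Proposition 4 (Independent inputs).** *Let $x$ have independent entries with arbitrary distributions on $[-1,1]$, and let $\Sigma$ be its covariance. Then (2) holds for a node-variant surrogate with $k+1$ ReLU layers and size at most $(2LF/\delta)^{c_k}$.*

## 4 A Narrow Architecture for Arbitrary Data

Let $\Phi$ be a nonexpansive GCNN. A *neuron* $v$ is a choice of hidden layer, node and feature. Write $z_v=\max(u_v,0)$ for the part of its input that it passes, and $w_v=\min(u_v,0)$ for the part it discards.

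Choose taps $g_v\in(0,1)$, collect those of layer $\ell$ in a diagonal NVGF $G_\ell$, and put

$$\gamma_v=\frac{g_v}{1-g_v},\qquad r_v(x)=z_v-\gamma_vw_v .$$

Starting from a fixed vector $r^0$, run the passes $t=0,\dots,k$ given by $z_0^t=x$ and

$$u^t_\ell=A_\ell z^t_{\ell-1}+b_\ell,\qquad z^t_\ell=G_\ell u^t_\ell+(I-G_\ell)r^t_\ell,\qquad r^{t+1}=|2z^t-r^t| .\tag{5}$$

The output is $\Psi(x)=\frac1{k+1}\sum_{t=0}^ku^t_{L+1}$.

Each pass is affine in $(x,r^t)$, with norm $O(L)$. An absolute value costs two ReLUs, and so does carrying a feature unchanged. Hence $\Psi$ has $k$ ReLU layers and size $O(LF)$.

**Theorem 5 (Designed taps).**

*(a) If $\gamma_v=\sqrt L$ for all $v$ and $r^0=r(0)$, then $\Psi$ is node-biased, and for every input $x$,*

$$\|\Psi(x)-\Phi(x)\|^2\le\frac{\sqrt L}{k+1}\|x\|^2 .$$

*(b) Let $x$ have any distribution with covariance $\Sigma$. Replace each neuron that is almost surely on, or almost surely off, by the identity or by zero, respectively. Suppose that $z_v$ and $w_v$ have correlation coefficient at least $\theta>0$ at all other neurons. With $\sigma$ denoting standard deviation, choose*

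$$g_v=\frac{\sigma(z_v)}{\sigma(z_v)+\sigma(w_v)},\qquad r^0=\mathbb E\,r(x).$$

*Then*

$$\mathbb E\|\Psi(x)-\Phi(x)\|^2\le\frac{1-\theta}{2\theta}\cdot\frac{\operatorname{tr}\Sigma}{k+1}.$$

Part (a), with $k=\lfloor\sqrt L/\varepsilon\rfloor$, gives the upper bound on $k_{\mathrm b}$. Part (b) shows that node-variant taps remove the dependence on $L$, under a condition that can be measured on data. For a centered Gaussian pre-activation, the correlation coefficient is $1/(\pi-1)$.

## 5 The Role of Frequency Creation

In this section $x$ is standard Gaussian. In the first two statements it has one feature, so $\mathbb E\|x\|^2=N$.

**Proposition 6 (Convolutional surrogates).** *For every $L$ there are graphs with $N\to\infty$, and nonexpansive GCNNs on them with $L$ layers and at most three features, with the following property. For fixed $W$, every convolutional surrogate with $k<L$ layers and size at most $W$ has $\|\Psi-\Phi\|_{L^2}\ge\sqrt N-O(1)$.*

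Since $\Phi$ is its own surrogate, this gives $k_{\mathrm c}=L$. The example uses its depth to compute structural features of the nodes, which node-dependent biases could supply. The next obstruction survives such biases.

**Proposition 7 (Node-biased surrogates).** *Let $j\ge2$ and $L\ge20j^2+1$. There is a nonexpansive GCNN with $L$ layers and three features, on a graph of degree four, such that every node-biased surrogate with $k\le j-2$ layers, of any size, has $\|\Psi-\Phi\|_{L^2}>\frac34\sqrt N$. The GCNN can be chosen arbitrarily close to a linear cascade of NVGFs.*

Taking $j=\lfloor\sqrt{(L-1)/20}\rfloor$ gives the lower bound on $k_{\mathrm b}$. In this example the activations serve only to create frequencies. The map is essentially linear, yet graph convolutions need on the order of $\sqrt L$ nonlinear layers to reproduce it.

**Proposition 8 (Node-variant surrogates).** *For every $k$ there are $L_0$ and $F$ with the following property. For all $L\ge L_0$ and all $W$, there is a graph and a nonexpansive GCNN on it, with $L$ layers and at most $F$ features, such that every node-variant surrogate with $k$ layers and size at most $W$ has*

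$$\mathbb E\|\Psi(x)-\Phi(x)\|^2>\frac{\mathbb E\|x\|^2}{400(k+2)} .$$

This completes Theorem 1, and shows that the first term in (2) is optimal up to a constant factor.

## 6 Conclusion

At a fixed accuracy, a nonexpansive GCNN on Gaussian data needs only a bounded number of nonlinear layers. The rest of its depth can be implemented by linear frequency creation. If the filters cannot create frequencies, the required number of layers grows with the depth.

These results concern approximation rather than training. The surrogates depend on the graph and the data distribution, and the exponent $c_k$ grows with $k$. The lower bounds use graphs with signed weights and repeated eigenvalues. We do not know whether a bounded number of layers suffices for every data distribution. Theorem 5 gives $O(\sqrt L)$ in general, and a bounded number under a correlation condition.

## A Replacement by Node-Variant Graph Filters

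Let $f$ be a Lipschitz function of a standard Gaussian vector, and let $f_j$ be its Hermite component of degree $j$. For every polynomial $p$, with derivatives understood weakly, we have [9]

$$\mathbb E\langle f_j,p\rangle=\frac{\langle\mathbb E\nabla^jf,\mathbb E\nabla^jp\rangle}{j!},\qquad \mathbb E\|f_j\|^2=\frac{\|\mathbb E\nabla^jf\|_{\mathrm F}^2}{j!},\qquad \sum_jj\,\mathbb E\|f_j\|^2=\mathbb E\|\nabla f\|_{\mathrm F}^2 .\tag{6}$$

**Lemma 9 (Derivative bounds independent of the graph).** *For all $x$, $\|\tilde\Phi(x)-\Phi(x)\|\le L\tau\sqrt{NF}$. For all $y$, the vector $u_\ell^I$ is the image of $\bigotimes_{i\in I}\xi_i$ under a matrix of spectral norm at most $C_{|I|}(L/\tau)^{|I|-1}$, where $C_1=1$.*

*Proof.* Smoothing changes the output of a layer by at most $\tau\sqrt{NF}$, and all layers are 1-Lipschitz. This proves the first claim.

For a unit vector $e$, apply (6) to $g\mapsto\langle e,\rho_\ell(u+\tau g)\rangle$. It gives

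$$\frac{r\,\tau^{2r}}{r!}\,\big\|\nabla^r\langle e,\tilde\rho_\ell\rangle(u)\big\|_{\mathrm F}^2\le\tau^2 .$$

Hence $\nabla^r\tilde\rho_\ell(u)$, as a matrix acting on the $r$-fold tensor product, has spectral norm at most $\sqrt{(r-1)!}\,\tau^{1-r}$.

Now use induction on $|I|$ in (3), noting that $\|A_\ell\|,\|G_\ell\|\le1$. Spectral norms multiply under tensor products. A partition with $r\ge2$ blocks, summed over the $L$ layers, therefore contributes at most a constant times

$$L\,\tau^{1-r}(L/\tau)^{|I|-r}\le(L/\tau)^{|I|-1}.\qquad\blacksquare$$

Lemma 9 gives moment bounds. Suppose that, given $y$, the $\xi_i$ are independent and satisfy $\|\langle a,\xi_i\rangle\|_{L^p}\le K\sqrt p\,\|a\|$ for all $a$ and all $p\ge2$. By Minkowski's inequality, $\|M\xi_i\|_{L^p}\le K\sqrt p\,\|M\|_{\mathrm F}$ for every matrix $M$. An entry of $u^I_\ell$ is a multilinear form whose coefficients form one row of the matrix in Lemma 9. Integrating over one direction at a time yields

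$$\big\|[u^I_\ell]_v\big\|_{L^p}\le C_{|I|}(K\sqrt p)^{|I|}(L/\tau)^{|I|-1}.\tag{7}$$

*Proof of Theorem 2.* Call a quantity *polynomial* if it is at most $(2LF/\delta)^{c}$ for some $c$ depending only on $k$.

*Step 1: truncation and smoothing.* Write $x=\mu+Bg$, with $B$ injective and $g$ standard Gaussian. The Jacobian of $g\mapsto\Phi(\mu+Bg)$ has squared Frobenius norm at most $\operatorname{tr}\Sigma$. By (6),

$$\|\Phi-\Phi_{\le k+1}\|_{L^2}^2\le\frac{\operatorname{tr}\Sigma}{k+2},$$

so (2) follows from the first claim of the theorem. Choose $\tau=\delta/(3L\sqrt F)$. By Lemma 9, $\|\tilde\Phi_{\le k+1}-\Phi_{\le k+1}\|_{L^2}\le\delta\sqrt N/3$.

*Step 2: unbiasedness.* Put $f(g)=\tilde\Phi(\mu+Bg)$. The directions in (4) are $\xi_i=B\eta_i$, where

$$\eta_i=\frac g{\sqrt j}+g_i-\frac1j\sum_ag_a$$

and the $g_a$ are independent copies of $g$. Computing covariances shows that $\eta_1,\dots,\eta_j$ are independent standard Gaussians. Their sum is $\sqrt j\,g$.

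Averaging $u^{[j]}_{L+1}$ over $y$ gives $(\mathbb E\nabla^jf)[\eta_1,\dots,\eta_j]$. For a polynomial $p$, integrate by parts once in each $\eta_i$ and use (6):

$$\mathbb E\big\langle u^{[j]}_{L+1},p(g)\big\rangle=j^{-j/2}\langle\mathbb E\nabla^jf,\mathbb E\nabla^jp\rangle=j^{-j/2}j!\,\mathbb E\langle f_j,p\rangle .$$

Polynomials are dense in $L^2$, so $\mathbb E[Y\mid x]=\tilde\Phi_{\le k+1}(x)$.

*Step 3: sampling.* Since $\Sigma\preceq I$, (7) holds with $K=1$. Thus $\mathbb E\|Y-\mathbb E\tilde\Phi\|^2/N$ is polynomial. Let $\bar Y$ be the average of $m$ copies of $Y$ that share $x$ and use independent samples. Then

$$\mathbb E\|\bar Y-\tilde\Phi_{\le k+1}(x)\|^2\le\frac1m\,\mathbb E\|Y-\mathbb E\tilde\Phi\|^2\le\frac{\delta^2N}9$$

for a polynomial $m$. Here and in Step 5, expectations are over both $x$ and the samples.

*Step 4: a network of products.* Fix the samples. The first linear map, with a bias, computes all $u^I_\ell$ with $|I|=1$ by (3).

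Suppose that all $u^J_\ell$ with $|J|\le r$ are stored as features. Because $\tilde\rho_\ell$ acts separately on each node, each source term in (3) with $|I|=r+1$ is a combination of products of at most $r+1$ features stored at one node. The $r$-th nonlinear layer forms all these products and carries the stored features along. The next linear map weights the products by an order-zero NVGF and runs (3).

After $k$ product layers, the last linear map outputs $\bar Y$. The size is polynomial, uniformly in the samples, and the linear maps have the form stated in the theorem.

*Step 5: from products to ReLUs.* By polarization, a product of $r\le k+1$ numbers is a fixed linear combination of $r$-th powers of their signed sums. Choose a polynomial integer $P$ that bounds $1/\delta$ and the size in Step 4. By (7), we may also require that each signed sum $t$ satisfy $\|t\|_{L^p}\le C_{p,k}P$ for all $p\ge2$.

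For an integer $q$, let $\phi$ be the piecewise linear interpolant of $t^r$ on $[-P^2,P^2]$ with mesh $P^{-q}$, extended by constants. It is a constant plus a combination of $O(P^{q+2})$ shifted ReLUs. Its Lipschitz constant is at most $rP^{2r}$, and

$$\|\phi(t)-t^r\|_{L^2}\le rP^{2r-q}+P^{-2q}\big\||t|^{r+q}\big\|_{L^2}\le C_{q,k}P^{2r-q}.$$

Replace the powers by these interpolants one layer at a time, starting from the last layer. Carried features are reproduced exactly by two ReLUs each. At each replacement, the input of the layer is still exact. The part of the network after it has Lipschitz constant at most $P^{c}$, where $c$ depends on $k$ but not on $q$.

The total error is therefore at most $C_{q,k}P^{c'-q}\sqrt N$, with $c'$ independent of $q$. Take $q\ge c'+2$, and enlarge $P$ so that $P\ge3C_{q,k}$. The error is then at most $\delta\sqrt N/3$, and the size remains polynomial.

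The errors of Steps 1, 3 and 5 add up to at most $\delta\sqrt N$. Some value of the samples attains this bound, and we freeze it. $\blacksquare$

*Proof of Corollary 3.* The residual $\Phi-\Phi_{\le k+1}$ is orthogonal to both $\Phi_{\le k+1}$ and $y^\star$. Hence $\|\Phi_{\le k+1}-y^\star\|_{L^2}\le\|\Phi-y^\star\|_{L^2}$, which gives the first claim.

In the jointly Gaussian case we may take $k=0$. Then $Y-\mathbb E\tilde\Phi=\nabla\tilde\Phi(y)(x-\mu)$ has second moment at most $NF$ for every $\tau$, and Step 5 is not needed. Any $m>F/\delta^2$ works once $\tau$ is small. $\blacksquare$

*Proof of Proposition 4.* Let $\beta=\delta^2/(64F)$. Form $\hat x$ by replacing each entry of $x$, independently with probability $\beta$, by a uniform variable on $[-1,1]$. Then

$$\|\hat x-x\|_{L^2}\le\frac{\delta\sqrt N}4,\qquad \sum_i\operatorname{Var}\hat x_i\le\operatorname{tr}\Sigma+\frac{\delta^2N}{16}.$$

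Once the replacements are frozen, $\hat x$ is an order-zero NVGF of $x$ plus a bias.

Let $\mathbb E_i$ average over $\hat x_i$. The Hoeffding components of $\tilde\Phi(\hat x)$ are

$$f_U=\prod_{i\in U}(\mathrm{Id}-\mathbb E_i)\prod_{i\notin U}\mathbb E_i\ \tilde\Phi .$$

They are orthogonal. Writing $\hat x^{(i)}$ for $\hat x$ with entry $i$ resampled, we have [11, Ch. 8]

$$\sum_U|U|\,\mathbb E\|f_U\|^2=\frac12\sum_i\mathbb E\|\tilde\Phi(\hat x)-\tilde\Phi(\hat x^{(i)})\|^2\le\sum_i\operatorname{Var}\hat x_i .$$

So it suffices to implement $\sum_{|U|\le k+1}f_U$, keeping the smoothing, sampling and ReLU errors below $\delta\sqrt N/2$ in total.

Let $y$ be an independent copy of $\hat x$. Let $\zeta_i\in\{0,1\}$ indicate that $y_i$ was replaced, and put

$$\omega_i=\frac{2\zeta_i}\beta\Big(\mathbf 1\{\hat x_i>y_i\}-\mathbb P(\hat x_i>y_i\mid y_i)\Big).$$

For smooth $\varphi$, the fundamental theorem of calculus gives $\mathbb E[\varphi'(y_i)\omega_i\mid\hat x]=\varphi(\hat x_i)-\mathbb E\varphi(\hat x_i)$. Applying this in each coordinate of $U$ gives

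$$f_U=\mathbb E\Big[\partial_U\tilde\Phi(y)\prod_{i\in U}\omega_i\,\Big|\,\hat x\Big].$$

Color the coordinates independently and uniformly with $j$ colors. Let $\xi_a$ equal $\omega$ on the coordinates of color $a$ and zero elsewhere. Then

$$\frac{j^j}{j!}\,\mathbb E\big[u^{[j]}_{L+1}\mid\hat x\big]=\sum_{|U|=j}f_U .$$

Given $y$, $\zeta$ and the coloring, the $\omega_i$ are independent, centered and bounded by $2/\beta$. So the $\xi_a$ are independent, and (7) holds with $K=O(1/\beta)$. Steps 3–5 above now apply, with all copies sharing $\hat x$. They give a network with $k$ ReLU layers and polynomial size whose inputs are the vectors $\omega$.

One further ReLU layer approximates $\omega$, by replacing each indicator with a ramp of width $h$. Since $y_i$ is uniform when $\zeta_i=1$, this changes $\omega_i$ with probability at most $h$, and by at most $2/\beta$. The rest of the network has a polynomial Lipschitz constant, so a polynomial $1/h$ suffices. Finally, freeze all the auxiliary randomness. $\blacksquare$

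## B Designed Filter Taps

*Proof of Theorem 5.* Put $w^t=u^t-z^t$. By (5),

$$r^t=z^t-\gamma\circ w^t,\qquad r^{t+1}=|z^t+\gamma\circ w^t| .$$

In the true network, $z\ge0\ge w$ and $z\circ w=0$, so $r=z-\gamma\circ w=|z+\gamma\circ w|$.

Let $\Delta$ denote the difference from the true network on the same input, and let $\|a\|_*^2=\sum_va_v^2/\gamma_v$. The absolute value is 1-Lipschitz, so

$$\|\Delta r^{t+1}\|_*^2\le\|\Delta z^t+\gamma\circ\Delta w^t\|_*^2=\|\Delta r^t\|_*^2+4\langle\Delta z^t,\Delta w^t\rangle .$$

In each layer, $\Delta z_\ell+\Delta w_\ell=A_\ell\Delta z_{\ell-1}$. Therefore

$$2\langle\Delta z_\ell,\Delta w_\ell\rangle+\|\Delta w_\ell\|^2\le\|\Delta z_{\ell-1}\|^2-\|\Delta z_\ell\|^2 .\tag{8}$$

Summing (8) over $\ell$, with $\Delta z^t_0=0$, gives $\|\Delta r^{t+1}\|_*^2\le\|\Delta r^t\|_*^2-2\|\Delta z^t_L\|^2$. Summing over $t$ and using convexity, we get

$$\|\Psi(x)-\Phi(x)\|^2\le\frac{\|r^0-r(x)\|_*^2}{2(k+1)} .\tag{9}$$

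(a) Now let $\Delta$ compare the true network on the inputs $x$ and $0$. Inequality (8) still holds, and $\Delta z_v\Delta w_v\ge0$ by monotonicity. Hence $\|\Delta w\|^2\le\|x\|^2$ and $\|\Delta z\|^2\le L\|x\|^2$. It follows that

$$\|\Delta r\|_*^2\le\frac{\|\Delta z\|^2}{\sqrt L}+\sqrt L\,\|\Delta w\|^2\le2\sqrt L\,\|x\|^2,$$

and (9) gives the bound. All taps are equal, so the linear maps are LSIGF banks.

(b) A neuron replaced by the identity or by zero has $\Delta z^t_v\Delta w^t_v=0$ almost surely. So (9) holds with these neurons left out of $\|\cdot\|_*$. For the others, $\gamma_v=\sigma(z_v)/\sigma(w_v)$, and

$$\frac{\operatorname{Var}r_v}{\gamma_v}=2\sigma(z_v)\sigma(w_v)-2\operatorname{Cov}(z_v,w_v)\le\frac{1-\theta}\theta\cdot2\operatorname{Cov}(z_v,w_v).$$

Apply (8) to the deviations from the mean, take expectations, and sum over $\ell$. This gives $2\sum_v\operatorname{Cov}(z_v,w_v)\le\operatorname{tr}\Sigma$. Substituting into (9) finishes the proof. $\blacksquare$

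## C Lower Bounds

*Proof of Proposition 6.* Label the nodes by $t\in\{-1,0,1\}^L$, using each label equally often. The signals

$$q_0=\mathbf 1,\qquad p_j=\sqrt{3/2}\;t_j,\qquad q_j=(3|t_j|-2)/\sqrt2$$

are mutually orthogonal and have norm $\sqrt N$. Let $S$ exchange $q_{j-1}$ and $p_j$ for $1\le j\le L$, and vanish on the orthogonal complement of these $2L$ signals.

Let the first layer output $\mathbf 1$ through its bias. Since $q_j$ is a linear combination of $\mathbf 1$ and $\operatorname{ReLU}(\pm p_j)$, the later layers can form $u_{j+1}=(\mathbf 1,p_j,-p_j)$ without biases. The output is $\Phi=p_L$. Scaling the filters down and the first bias up makes this GCNN nonexpansive.

Let $\mathcal A_j$ be the space of signals that depend only on $t_1,\dots,t_j$. The space $\mathcal A_{j-1}+\mathbb Rp_j$ is invariant under $S$. Hence every LSIGF maps $\mathcal A_{j-1}$ into $\mathcal A_j$.

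Let $\mathcal F_j$ consist of the random signals whose value at node $i$ is $f(t_1,\dots,t_j,x_i)$, where $f$ is $O(1)$-Lipschitz in $x_i$. Constants here depend only on $L$ and $W$. We claim that the pre-activation $u_{j+1}$ of a convolutional surrogate is within $O(1)$ of $\mathcal F_j$ in $L^2$.

For a bank $A=\sum_qH_q\otimes S^q$, put $A^0=H_0\otimes I$. The two agree on signals whose features lie in $\ker S\ne0$. So $\|A^0\|\le W$, and $A-A^0$ has bounded rank and norm. For $z\in\mathcal F_{j-1}$, write

$$Az=A\,\mathbb Ez+A^0(z-\mathbb Ez)+(A-A^0)(z-\mathbb Ez).$$

The first two terms lie in $\mathcal F_j$. The third is $O(1)$ in $L^2$, because the covariance of $z$ is block diagonal with bounded blocks. The same decomposition with $z=x$ and $\mathbb Ex=0$ handles $u_1$. ReLUs and shared biases preserve $\mathcal F_j$, and earlier errors grow by a factor of at most $W$ per layer. This proves the claim.

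The mean of any member of $\mathcal F_k$ lies in $\mathcal A_k$, which is orthogonal to $p_L$ when $k<L$. Hence $\|\Psi-p_L\|_{L^2}\ge\sqrt N-O(1)$. $\blacksquare$

*Proof of Proposition 7.* Take a circular ladder with nodes $(t,\pm)$, where $t\in\mathbb Z_n$ and $n>2j$. Put

$$p_t=\frac{e_{t,+}+e_{t,-}}{\sqrt2},\qquad q_t=\frac{e_{t,+}-e_{t,-}}{\sqrt2},$$

and let $S$ exchange $p_t$ and $q_{t+1}$. Then $S$ is symmetric, joins only adjacent rungs, and satisfies $S^2=I$. The signal $c=S\mathbf 1$ equals $\pm1$ at $(t,\pm)$. With $D=\operatorname{diag}(c)$, we have $DSp_t=p_{t+1}$ and $DSq_t=q_{t-1}$.

The entries of $(DS)^jx$ on rung $t$ are centered, have unit variance, and depend only on the rungs $t\pm j$. On the other hand, $S^2=I$ implies that every LSIGF reaches only one hop. The output of a node-biased surrogate on rung $t$ thus depends only on rungs within distance $k+1<j$. By independence,

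$$\|\Psi(x)-(DS)^jx\|_{L^2}\ge\sqrt N .$$

It remains to find a GCNN at distance less than $\sqrt N/4$ from $(DS)^jx$.

Use two features, and let $m=20j$. One *step* rotates the two features by $\pi/m$ and then sets the second feature to zero at the $+$ nodes. After $m$ steps, $(v,0)$ becomes $(Gv,0)$, where $G$ is diagonal with entries $\cos^m(\pi/m)$ at the $+$ nodes and $-1$ at the $-$ nodes. Since $\|G-D\|\le\pi^2/(2m)$,

$$\|(GS)^j-(DS)^j\|\le\pi^2/40<1/4 .$$

There are $20j^2\le L-1$ steps in all. Padding with identities, we can write $(GS)^j=A_{L+1}P_LA_L\cdots P_1A_1$. Here the $A_\ell$ are nonexpansive LSIGF banks, the $P_\ell$ are the coordinate projections just described or the identity, and $P_1=I$. Multiply every $A_\ell$ by $1-\eta$ for a small $\eta>0$.

To implement $P_\ell$ by a ReLU, take $M$ large and choose $b_1=M\mathbf 1$ and

$$b_{\ell}=M(2P_\ell-I)\mathbf 1-MA_\ell P_{\ell-1}\mathbf 1\qquad(2\le\ell\le L+1),$$

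omitting the first term when $\ell=L+1$. Each entry $v$ of the linear network is then offset by $+M$ where it should pass and by $-M$ where it should be blocked. The ReLU makes an error of at most $(|v|-M)_+$. Each $v$ is a centered Gaussian of variance at most one, so the total error tends to zero as $M\to\infty$.

Every feature of every $b_\ell$ lies in the span of $\mathbf 1$ and $c$. To obtain shared biases, add a third feature that its bias sets to a large constant $M'$ in every layer. A term $\lambda c$ is produced from it by the filter $(\lambda/M')S$. For large $M'$, all norms remain at most one. The resulting GCNN is arbitrarily close to the linear map $(GS)^j$. $\blacksquare$

For the last proof, let $N$ be a power of two. Let $S$ be the Sylvester–Hadamard matrix, scaled to be orthogonal. It is symmetric and has entries $\pm N^{-1/2}$. Put $d=k+2$, and define the multilinear map

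$$\mathcal T(y_1,\dots,y_d)=y_1\circ S\big(y_2\circ S(\cdots y_{d-1}\circ Sy_d)\big).$$

**Lemma 10 (Asymptotic orthogonality).** *Let $x^1,\dots,x^d$ be distinct features of a standard Gaussian input. Let $s_1,\dots,s_d:\mathbb R\to\mathbb R$ be 3-Lipschitz with Gaussian mean zero, and put $T=\mathcal T(s_1(x^1),\dots,s_d(x^d))$. For fixed $W$, we have $\mathbb E\langle T,\Psi\rangle=o(N)$, uniformly over surrogates with $k$ layers, size at most $W$ and one output feature.*

*Proof.* Smooth the ReLUs at scale $\tau$ to obtain $\tilde\Psi$. Since $\|T\|_{L^2}\le3^d\sqrt N$, this changes $\mathbb E\langle T,\Psi\rangle$ by $O(\tau N)$. It therefore suffices to prove $|\mathbb E\langle T,\tilde\Psi\rangle|\le C\sqrt N$, where constants may depend on $k$, $W$ and $\tau$.

The Gaussian covariance identity gives $\mathbb E[s_j(g)\varphi(g)]=\mathbb E[\kappa_j(g)\varphi'(g)]$, where

$$\kappa_j(t)=\int_0^1\mathbb E\,s_j'\big(\lambda t+\sqrt{1-\lambda^2}\,g\big)\,d\lambda,\qquad|\kappa_j|\le3 .$$

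Apply it once in each of the $d$ features. This gives $\mathbb E\langle T,\tilde\Psi\rangle=\mathbb E\langle\mathcal T,\mathcal D\rangle$, an inner product of coefficient tensors. Here $\mathcal D(y_1,\dots,y_d)$ is the mixed derivative of $\tilde\Psi$ at $x$ along the directions $\kappa_j(x^j)\circ y_j$, each placed in feature $j$. We bound this inner product for fixed $x$.

Unrolling (3) writes $\mathcal D$ as a sum of boundedly many terms indexed by rooted trees with leaves $1,\dots,d$. Each internal vertex has at least two children and is labeled by a layer, and the labels increase strictly toward the root. So a path from a leaf to the root has at most $k$ internal vertices.

Every such tree has sibling leaves $a<b$ with $(a,b)\ne(d-1,d)$. Otherwise, only one internal vertex could have all its children be leaves, so the internal vertices would form a path. The lowest would have two leaves as children, and each of the others exactly one. The path would then have $d-1=k+1$ internal vertices, which is impossible.

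Since the smoothed ReLU acts entrywise, the term of this tree has the form

$$\mathcal B\Big((Py_a\circ Qy_b)\otimes\bigotimes_{j\ne a,b}y_j\Big),$$

where $P$, $Q$ and $\mathcal B$ have spectral norm at most $C$. The matrix $\mathcal B$ has $N$ rows, so $\|\mathcal B\|_{\mathrm F}\le C\sqrt N$. Let $p_v$ and $q_v$ be the rows of $P$ and $Q$; there are at most $WN$ of each. Let $\mathcal T_{p,q}$ be $\mathcal T$ with $y_a=p$ and $y_b=q$ fixed. By Cauchy–Schwarz, the inner product of the term with $\mathcal T$ has absolute value at most

$$\|\mathcal B\|_{\mathrm F}\Big(\sum_v\|\mathcal T_{p_v,q_v}\|_{\mathrm F}^2\Big)^{1/2}.$$

This is $O(\sqrt N)$ provided that

$$\|\mathcal T_{p,q}\|_{\mathrm F}^2=\|p\|^2\|q\|^2/N .\tag{10}$$

To prove (10), let the remaining $y_j$ be independent standard Gaussians. Put $\zeta_d=y_d$ and $\zeta_j=y_j\circ S\zeta_{j+1}$. The left side of (10) equals $\mathbb E\|\zeta_1\|^2$. Each step with a random $y_j$ preserves the expected squared norm and makes the second-moment matrix diagonal.

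We have $\mathbb E\|\zeta_b\|^2=\|q\|^2$. If $b<d$, the second-moment matrix of $\zeta_b$ is $\operatorname{diag}(q\circ q)$. Either $a+1=b<d$ or $y_{a+1}$ is random, so in both cases $\zeta_{a+1}$ has a diagonal second-moment matrix with trace $\|q\|^2$. Every entry of $S\zeta_{a+1}$ then has second moment $\|q\|^2/N$. Hence $\mathbb E\|\zeta_a\|^2=\|p\|^2\|q\|^2/N$, and (10) follows. $\blacksquare$

*Proof of Proposition 8.* Let $\mathsf G$ be the standard normal distribution function, and put

$$s(t)=\big(\cos2\pi\mathsf G(t),\ \sin2\pi\mathsf G(t)\big).$$

This curve is 3-Lipschitz, has unit norm, and has Gaussian mean zero. Let $\Pi$ be the projection onto the ball of radius $1/3$. The map $\chi(t,y)=s(t)\otimes\Pi y$ is 1-Lipschitz, because

$$\|\chi(t,y)-\chi(t',y')\|^2=\|\Pi y-\Pi y'\|^2+\langle\Pi y,\Pi y'\rangle\,\|s(t)-s(t')\|^2 .$$

The input consists of $d-1$ features $x^1,\dots,x^{d-1}$ and a block $a$ of $M=4d$ further features. Thus $\mathbb E\|x\|^2<5dN$. Define, with tensor products taken at each node,

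$$y_d=\frac a{6\sqrt M},\qquad y_j=s(x^j)\otimes Sy_{j+1}\quad(j=d-1,\dots,1).$$

Condition on $x^1,\dots,x^{d-1}$. Since $\|s\|=1$ and $S$ is orthogonal, induction shows that the $N\times N$ covariance matrices of the features of $y_j$ add up to $I/36$. In particular, $\|y_1\|_{L^2}=\sqrt N/6$.

The feature vector $Z$ of $Sy_{j+1}$ at any node is therefore a centered Gaussian with total variance $1/36$. It consists of $M$ independent, identically distributed blocks, so its covariance has norm at most $1/(36M)$. Gaussian concentration gives $\mathbb P(\|Z\|>1/6+r)\le e^{-18Mr^2}$, and hence

$$\mathbb E\|Z-\Pi Z\|^2\le\frac{e^{-M/2}}{18M}.$$

Use $\chi(x^j,Sy_{j+1})$ in place of the tensor product at every stage. This changes $y_1$ in $L^2$ by at most $\sqrt{d/72}\,e^{-d}\sqrt N<\sqrt N/40$.

By [20] (see also [21]), every 1-Lipschitz map between Euclidean spaces is a limit, uniformly on compact sets, of ReLU networks whose weight matrices have spectral norm at most one. Apply this to $\chi$ together with the identity on the features not yet used, and use the same approximating network at all nodes. Both maps are 1-Lipschitz, and the vectors $Z$ and the input entries have fourth moments bounded independently of $N$. So the additional error can be made an arbitrarily small multiple of $\sqrt N$, uniformly in $N$.

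We obtain a nonexpansive GCNN $\Phi$ with $\|\Phi-y_1\|_{L^2}\le\sqrt N/24$. Its depth $L_0$ and width $F$ depend only on $k$. Inserting identity filters after a ReLU layer raises the depth to any $L\ge L_0$.

Each of the boundedly many features of $y_1$ is a multiple of a signal $T$ as in Lemma 10, with $s_d(t)=t$. Hence every surrogate with $k$ layers and size at most $W$ satisfies $\|\Psi-y_1\|_{L^2}^2\ge N/36-o(N)$. It follows that $\|\Psi-\Phi\|_{L^2}\ge(1/8-o(1))\sqrt N$. For large $N$,

$$\mathbb E\|\Psi(x)-\Phi(x)\|^2>\frac N{80}>\frac{\mathbb E\|x\|^2}{400(k+2)}.\qquad\blacksquare$$
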